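\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\renewcommand{\O}{\Omega}
\newcommand{\dO}{{\partial\Omega}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Boundary resistance and the two-term local limit of nonlocal control in the conduction coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study compliance minimization for a nonlocal diffusion equation in which the conductivity of a bond is the harmonic, geometric or arithmetic mean of the conductivities at its ends. The optimal values are known to converge to the local optimal value as the horizon $\delta$ vanishes. On $C^2$ domains and for all square integrable sources we prove that the error is $O(\delta)$. For rescaled kernels we identify the term of order $\delta$ exactly: it is a surface integral, whose density is the value of a design problem on a half-line. For the harmonic and geometric means we deduce that the optimal fluxes, and the optimal conductivities wherever heat flows, converge strongly and without passing to subsequences.
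\end{abstract}

\noindent\textbf{Keywords:} optimal design, nonlocal diffusion, boundary layers, asymptotic expansions

\noindent\textbf{MSC classification:} 49J21, 49J45, 49J35, 80M50

\section{Introduction}

In a nonlocal model of conduction, points exchange heat over distances up to a horizon $\delta>0$. Such models are the scalar counterpart of bond-based peridynamics, and they reduce to classical diffusion as $\delta\searrow0$, see~\cite{Du}. When one of them is the state law of a design problem, it is natural to ask how much the optimal performance differs from the classical one, and how close the optimal designs are.

The model problem is that of C\'ea and Malanowski~\cite{CM}, where a limited amount of conducting material is distributed so as to minimize the compliance. Nonlocal versions and their limits were studied by Andr\'es and Mu\~noz~\cite{AM15,AM17} and by Evgrafov and Bellido~\cite{EB20}. Our starting point is the main theorem of~\cite{EB21}, which was obtained from a nonlocal Kelvin principle for harmonic averaging of conductivities. It states that the nonlocal optimal values $d^*_\delta$ converge to the local one $d^*$, that the reduced objectives $\Gamma$-converge, and that weak limit points of optimal conductivities and recovered fluxes are optimal for the local problem.

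This line of work has since been extended to nonlinear diffusion~\cite{SE}, vanishing amounts of material~\cite{EB23}, peridynamics and asymptotically compatible discretizations~\cite{MSS}, and free-material design~\cite{E26}. These localization results are qualitative. For the state equation with constant coefficients, Han, Scott and Tian~\cite{HST} prove an energy norm error $O(\delta^{1/2})$ when the local solution is in $H^2$. Their estimate does not cover optimal design, where the coefficient is merely measurable and depends on $\delta$.

In this work we show that
\[
d^*_\delta=d^*+\delta\int_\dO\Phi(\sigma(y))\de y+o(\delta),
\]
where $\sigma$ is the heat flux leaving $\O$ in the local optimum. The density $\Phi$ measures the best compromise between the extra resistance of the nonlocal boundary and the price of the material used to reduce it. We assume a $C^2$ boundary, where~\cite{EB21} allows a Lipschitz one, and for the expansion we use kernels obtained by rescaling a fixed profile. No regularity or nondegeneracy of the optimal design is assumed. The bound $|d^*_\delta-d^*|\le C\delta$ holds for all kernels admitted in~\cite{EB21}, and the expansion shows that it is sharp. The expansion also shows that the interior of $\O$ contributes only $o(\delta)$. This is just enough to turn the weak subsequential convergence of optimizers into strong convergence of the whole family. The results are collected in Theorem~\ref{thm:main}.

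Several of our tools are borrowed. The expansion is in the spirit of asymptotic developments by $\Gamma$-convergence~\cite{AB}. We use the commutator argument of DiPerna and Lions~\cite{DL}, a boundary version of unfolding~\cite{CDG}, and blow-ups to identify traces as in~\cite{V}. Regularity and uniqueness for the local problem were studied by Casado-D\'{\i}az~\cite{CD}. We include short proofs of the facts of this kind that we need, and claim no novelty for them.

Sections~\ref{sec:loc} and~\ref{sec:nl} set up the local and nonlocal problems. Section~\ref{sec:rate} proves the $O(\delta)$ estimate, and Section~\ref{sec:cell} introduces $\Phi$. The two halves of the expansion occupy Sections~\ref{sec:up} and~\ref{sec:low}. Section~\ref{sec:strong} contains the strong convergence and the main theorem.

\section{The local optimal design problem and its boundary flux}\label{sec:loc}

Let $\O\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^2$ boundary. Let $f\in L^2(\O)$, $\ell(v)=\int_\O fv$, and $0<\alpha<\gamma<\beta$. A \emph{design} is a measurable function $a$ with values in $[\alpha,\beta]$. It is \emph{admissible} if $\int_\O a\le\gamma|\O|$. The local problem is
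\begin{equation}\label{eq:loc}
p^*=\max_{a\text{ admissible}}\ \min_{v\in H^1_0(\O)}\Big\{\frac12\int_\O a|\nabla v|^2-\ell(v)\Big\}.
\end{equation}
By the Kelvin principle, $d^*=-p^*$ is the minimum of $\frac12\int_\O a^{-1}|q|^2$ over admissible $a$ and fluxes with $\Div q=f$.

This concave--convex problem has saddle points, and they form a product set~\cite[Chapter~VI]{ET}. Hence all optimal designs have the same temperature $u$, which we extend by zero. Increasing a design does not decrease the inner minimum, so we can fix an optimal $\kappa$ with $\int_\O\kappa=\gamma|\O|$. In $\O$ we put $b=\nabla u$ and $q=-\kappa b$. Since $\kappa$ maximizes $\int_\O a|b|^2$ among admissible designs, there is a multiplier $\lambda\ge0$ such that
\begin{equation}\label{eq:opt}
(a-\kappa)F\le0\quad\text{a.e.\ in $\O$ for every design $a$},\qquad\text{where } F=\tfrac12|b|^2-\lambda .
\end{equation}

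We write $\dd$ for the signed distance to $\dO$, positive in $\O$, and put $\Sigma_r=\{|\dd|<r\}$ and $\O_r=\{\dd>-r\}$. Fix $r_0>0$ such that $\dd$ is $C^2$ on $\overline{\Sigma_{r_0}}$. There $\pi$ denotes the projection onto $\dO$ and $\nu=\nabla\dd$ the inner normal. Surface measure is denoted by $\mathrm{d}y$.

\begin{proposition}\label{prop:loc}
The local optimum has the following properties.
\begin{enumerate}
\item $u\in H^2(\O)$. In particular $b=s\nu$ on $\dO$ for some $s\in L^2(\dO)$.
\item Only one $\lambda\ge0$ satisfies~\eqref{eq:opt}.
\item There is $\sigma\in L^2(\dO)$ with $|\sigma|\le\beta|s|$ such that
\begin{equation}\label{eq:green}
\int_\O\kappa b\cdot\nabla\phi=\ell(\phi)-\int_\dO\sigma\phi\de y,\qquad\forall\phi\in H^1(\O).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $\psi(t)=\max(\alpha t,\beta t)$. By~\eqref{eq:opt} and the state equation, $u$ minimizes the strongly convex functional $\int_\O\psi(\frac12|\nabla v|^2-\lambda)-\ell(v)$. Replace $\psi$ by mollifications $\psi_j$, which converge uniformly. The corresponding minimizers $u_j$ converge to $u$ in $H^1_0(\O)$. The map $V_j(\xi)=\psi_j'(\frac12|\xi|^2-\lambda)\xi$ is Lipschitz with $\nabla V_j\ge\alpha I$, so $u_j\in H^2(\O)$ by the standard difference quotient theory~\cite[Chapter~8]{Gi}.

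For fields $X,Y\in H^1(\O;\R^n)$ with vanishing tangential traces, the polarized form of~\cite[Theorem~3.1.1.1]{Gr} gives
\[
\Big|\int_\O\Big(\Div X\Div Y-\sum_{i,l}\partial_lX_i\,\partial_iY_l\Big)\Big|\le C\int_\dO|X||Y|\de y .
\]
With $X=V_j(\nabla u_j)$ and $Y=\nabla u_j$ we obtain
\[
\alpha\|\nabla^2u_j\|_{L^2}^2\le C\|f\|_{L^2}\|\nabla^2u_j\|_{L^2}+C\|\nabla u_j\|_{L^2(\dO)}^2 .
\]
The last term is at most $C\|\nabla u_j\|_{L^2}\|\nabla u_j\|_{H^1}$. Hence $u_j$ is bounded in $H^2(\O)$.

2. If $\lambda<\lambda'$ both satisfy~\eqref{eq:opt}, then $\frac12|b|^2\notin(\lambda,\lambda')$ a.e. Since $|b|\in H^1(\O)$ and $\O$ is connected, either $\frac12|b|^2\le\lambda$ a.e.\ or $\frac12|b|^2\ge\lambda'$ a.e. Then $\kappa\equiv\alpha$ or $\kappa\equiv\beta$, which contradicts $\int_\O\kappa=\gamma|\O|$.

3. For $\phi\in C^1(\overline\O)$, test the state equation with $\phi\min(\dd/r,1)$ and let $r\searrow0$. This gives $|\ell(\phi)-\int_\O\kappa b\cdot\nabla\phi|\le\beta\int_\dO|s||\phi|\de y$. The Riesz representation theorem and density yield the claim.
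\end{proof}

The trace inequality and integration along normals give
\begin{equation}\label{eq:strip}
\|b\|_{L^2(\O\cap\Sigma_r)}\le Cr^{1/2},\qquad
\|b-(s\nu)\circ\pi\|_{L^2(\O\cap\Sigma_r)}\le Cr,\qquad
\|u\|_{L^2(\Sigma_r)}\le Cr^{3/2}.
\end{equation}
Next we read the state equation as a transport equation for the conductivity. Put $E=\{x\in\O: b(x)\neq0\}$.

\begin{proposition}\label{prop:transport}
Let $\eta_j$ be bounded in $L^\infty(\R^n)$ and let $\eps_j\to0$. Let $\varrho_j$ be smooth probability densities supported in $B(0,\eps_j)$ with $|\nabla\varrho_j|\le C\eps_j^{-n-1}$. Assume that
\[
\text{\rm(a)}\ \ \Div[\varrho_j*(\eta_jb)]\to0\ \text{ in }L^1_{\rm loc}(\O),\qquad
\text{\rm(b)}\ \ \sup_{|h|\le\eps_j}\int_E|\eta_j(x+h)-\eta_j(x)|\de x\to0 .
\]
Then $\eta_j\to0$ in $L^1(E)$. In particular, if $\eta\in L^\infty(\O)$ and $\Div(\eta b)=0$, then $\eta b=0$. Thus all optimal designs have the same flux $q$.
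\end{proposition}
\begin{proof}
With $\tilde\eta_j=\varrho_j*\eta_j$, the function $\Div[\varrho_j*(\eta_jb)]-\Div(\tilde\eta_jb)$ equals
\[
\int\nabla\varrho_j(h)\cdot[b(x-h)-b(x)]\,[\eta_j(x-h)-\eta_j(x)]\de h
+\eta_j(\varrho_j*\Div b-\Div b)+(\eta_j-\tilde\eta_j)\Div b .
\]
We have $b(\cdot-h)-b=-(\nabla b)h+o(\eps_j)$ in $L^1_{\rm loc}$, uniformly for $|h|\le\eps_j$, and $\nabla b=0$ a.e.\ in $\O\setminus E$. Since $\eta_j$ is bounded, (b) remains true with the weight $|\nabla b|$. So all three terms tend to zero in $L^1_{\rm loc}$. By (a),
\[
\Div(|\tilde\eta_j|b)=\operatorname{sign}(\tilde\eta_j)\Div(\tilde\eta_jb)\to0\quad\text{in }L^1_{\rm loc}(\O).
\]
Every weak$^*$ limit point $\zeta\ge0$ of $|\tilde\eta_j|$ therefore satisfies $\Div(\zeta b)=0$. Testing with $u\in H_0^1(\O)$ gives $\int_\O\zeta|b|^2=0$. Hence $\tilde\eta_j\to0$ in $L^1(E)$, and by (b) so does $\eta_j$. For the last assertions take $\eta_j=\eta$.
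\end{proof}

\section{The nonlocal optimal design problem and its Lagrangian}\label{sec:nl}

As in~\cite{EB21}, let $\omega_\delta\ge0$ be radial and supported in $B(0,\delta)$, with $\int|x|^2\omega_\delta^2=n$, and let
\[
\mathcal G_\delta v(x,x')=[v(x)-v(x')]\,\omega_\delta(x-x').
\]
The state space $\mathbb U_{\delta,0}$ consists of all $v\in L^2(\R^n)$ that vanish outside $\O$ and have $\mathcal G_\delta v\in L^2$. We use the rescaled notation
\[
\mathrm d\mu(z)=\delta^{n+2}\omega_\delta^2(\delta z)\de z,\qquad Dv(x,z)=\frac{v(x+\delta z)-v(x)}{\delta},\qquad|z|<1 .
\]
Then $\int z\otimes z\de\mu=I$. For functions of $(x,z)$, the symbols $\iint$ and $\|\cdot\|$ denote the integral and the $L^2$ norm with respect to $\mathrm dx\de\mu$, and a subscript restricts $x$. Thus $\|Dv\|=\|\mathcal G_\delta v\|_{L^2}$. We call the kernels \emph{self-similar} if $\mu$ does not depend on $\delta$. Throughout, $\delta$ is small, and the constants in this section and the next depend neither on $\delta$ nor on the kernel.

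The conductivity of a bond is given by a continuous, symmetric, concave function $M:[\alpha,\beta]^2\to[\alpha,\beta]$. Let $A$ be the arithmetic mean and $P=A-M$. We assume that either $M=A$, or
\begin{equation}\label{eq:M}
C^{-1}(a_1-a_2)^2\le P(a_1,a_2)\le C(a_1-a_2)^2 .
\end{equation}
The harmonic and geometric means satisfy~\eqref{eq:M}. In both alternatives $|M(a_1,a_2)-a_1|\le C|a_1-a_2|$. For a design $a$ on $\R^n$ we write $M[a](x,z)=M(a(x),a(x+\delta z))$, and similarly $A[a]$ and $P[a]$. The nonlocal problem is
\begin{equation}\label{eq:nl}
p^*_\delta=\max_{a\text{ admissible}}\ \min_{v\in\mathbb U_{\delta,0}}I_\delta(a;v),\qquad
I_\delta(a;v)=\frac12\iint M[a]\,|Dv|^2-\ell(v).
\end{equation}
Only the values of $a$ in $\O_\delta$ matter, and those in $\O_\delta\setminus\O$ do not count towards the budget. By the nonlocal Kelvin principle~\cite[Section~4]{EB21}, the dual optimal value is $d^*_\delta=-p^*_\delta$.

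The second identity below is familiar from the theory of nonlocal gradients, see for example~\cite{BCM}.

\begin{proposition}\label{prop:D}
Let $v\in L^2(\R^n)$ with $\|Dv\|<\infty$.
\begin{enumerate}
\item $\|v(\cdot+h)-v\|_{L^2}\le C(|h|+\delta)\|Dv\|$ for all $h\in\R^n$. If $v\in H^1(\R^n)$, then $\|Dv\|\le\|\nabla v\|_{L^2}$.
\item There is a radial probability density $G_\delta$, supported in $\overline{B(0,\delta)}$ and independent of $v$, such that $\int z\,Dv(\cdot,z)\de\mu=\nabla(G_\delta*v)$.
\item If $v\in\mathbb U_{\delta,0}$, then $\|v\|_{L^2}\le C\|Dv\|$, and $\|v\|_{L^2(\Sigma_{T\delta})}\le C_T\,\delta\|Dv\|$ for fixed $T$ and small $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Since $n\ge2$, the mean of $|e^{i\xi\cdot z}-1|^2$ over the sphere $|z|=r\le1$ is at least $c\min(1,r^2|\xi|^2)\ge cr^2\min(1,|\xi|^2)$. Hence
\begin{equation}\label{eq:symbol}
c\min(1,|\xi|^2)\le\int|e^{i\xi\cdot z}-1|^2\de\mu\le|\xi|^2 ,
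\end{equation}
and both bounds follow from Plancherel's theorem.

2. Write $\mathrm d\mu=\omega^2(|z|)\de z$. For smooth $v$, the integral of $z\,Dv$ over the sphere $|z|=r$ equals $r\int_{|z|<r}\nabla v(x+\delta z)\de z$. Integrating against $\omega^2(r)\de r$ gives the formula with $G_\delta(\delta z)=\delta^{-n}\int_{|z|}^1r\omega^2(r)\de r$, which has mass one. The general case follows by mollification.

3. For the first bound apply point 1 with $|h|=2\operatorname{diam}\O$. For the second, cover $\dO$ by finitely many patches, on each of which $e\cdot\nu\ge3/4$ for a fixed unit vector $e$. If $x\in\Sigma_{T\delta}$ projects onto such a patch, then $v(x-2T\delta e)=0$, and point 1 applies again.
\end{proof}

The functional $I_\delta$ is concave and weak$^*$ upper semicontinuous in $a$, and strongly convex in $v$. So~\eqref{eq:nl} has saddle points too. Let $\kappa_\delta$ be \emph{any} optimal design and $u_\delta$ its temperature. The optimal two-point flux and its recovered local flux from~\cite{EB21} are
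\begin{equation}\label{eq:R}
\begin{aligned}
\ddot q_\delta(x,x')&=-M(\kappa_\delta(x),\kappa_\delta(x'))\,\mathcal G_\delta u_\delta(x,x'),\\
R_\delta\ddot q_\delta(x)&=\int(x-x')\,\ddot q_\delta(x,x')\,\omega_\delta(x-x')\de x'=-\int M[\kappa_\delta]\,Du_\delta\,z\de\mu .
\end{aligned}
\end{equation}
The design $\kappa_\delta$ maximizes $I_\delta(\cdot\,;u_\delta)$ among admissible designs, and $a\equiv\alpha$ is a Slater point. Hence there is $\lambda_\delta\ge0$ such that
\begin{equation}\label{eq:mult}
I_\delta(a;u_\delta)-\lambda_\delta\int_\O(a-\kappa)\le p^*_\delta\qquad\text{for every design }a .
\end{equation}
Since $p^*_\delta\le0$ and $I_\delta\ge-C$, the choice $a\equiv\alpha$ shows that $\lambda_\delta\le C$.

We compare the two problems by means of the Lagrangian
\[
\Lambda_\delta(a,w)=I_\delta(a;u+w)-\lambda\int_\O(a-\kappa)-p^* .
\]
The admissibility of $\kappa_\delta$, the minimality of $u_\delta$, and~\eqref{eq:mult} give, for all $w\in\mathbb U_{\delta,0}$ and all designs $a$,
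\begin{align}
p^*_\delta-p^*&\le\Lambda_\delta(\kappa_\delta,w)-\frac\alpha2\|D(u+w-u_\delta)\|^2,\label{eq:U}\\
p^*_\delta-p^*&\ge\Lambda_\delta(a,u_\delta-u)-|\lambda_\delta-\lambda|\,\Big|\int_\O(a-\kappa)\Big|.\label{eq:L}
\end{align}
Put $h_\delta=\frac12\int|Du|^2\de\mu-\frac12|\nabla u|^2$, a function that vanishes outside $\O_\delta$. The substitution $(x,z)\mapsto(x+\delta z,-z)$ shows that $\iint A[a]|Du|^2=\iint a|Du|^2$. Therefore
\begin{equation}\label{eq:Lambda}
\begin{aligned}
\Lambda_\delta(a,w)={}&\int_\O(a-\kappa)F+\int ah_\delta-\frac12\iint P[a]\,|Du|^2\\
&+\iint M[a]\,Du\,Dw-\ell(w)+\frac12\iint M[a]\,|Dw|^2 .
\end{aligned}
\end{equation}

To describe these terms near $\dO$, we say that $\phi_\delta(x)$ converges strongly (weakly) \emph{in the layer} to $\phi(y,t)$ if $\phi_\delta(y+\delta t\nu(y))$ converges to $\phi$ strongly (weakly) in $L^2(\dO\times(-T,T))$ for every $T$. Note that $\mathrm dx=\delta(1+O(\delta))\de y\de t$ in these coordinates. For self-similar kernels the same terminology applies to functions of $(x,z)$, with the additional factor $\mu$.

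Let $m$ be the image of $\mu$ under $z\mapsto z\cdot e$, where $|e|=1$. It is an even, absolutely continuous measure on $(-1,1)$, independent of $e$, with $\int\tau^2\de m=1$. For functions on $\R$ we write
\[
\Delta W(t,\tau)=W(t+\tau)-W(t),\qquad t_+=\max(t,0),\qquad
h_0(t)=\frac12\int|\Delta t_+|^2\de m-\frac12\one_{t>0}.
\]
The function $h_0$ is bounded and supported in $[-1,1]$. In layer limits, $\tau$ always stands for $z\cdot\nu(y)$.

\begin{proposition}\label{prop:layer}
\begin{enumerate}
\item If $\phi_\delta$ converges strongly (weakly) in the layer to $\phi$, then for each $z$ the functions $\phi_\delta(\cdot+\delta z)$ converge in the same sense to $\phi(y,t+\tau)$.
\item We have
\[
\|Du-b\cdot z\|_{\{\dd>\delta\}}\le C\delta,\qquad\|Du-\nabla u\cdot z\|^2+\|h_\delta\|_{L^1}\le C\delta,\qquad\int_{\{\dd>\delta\}}|h_\delta|=o(\delta).
\]
\item For self-similar kernels, $Du\to s\,\Delta t_+$ strongly in the layer. Consequently $h_\delta(y+\delta t\nu)\to s^2h_0(t)$ in $L^1(\dO\times(-1,1))$.
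\end{enumerate}
\end{proposition}
\begin{proof}
1. In the coordinates $(y,t)$, the translations $x\mapsto x\pm\delta z$ converge locally uniformly to $(y,t)\mapsto(y,t\pm\tau)$, and their Jacobians tend to one. For weak convergence, change variables and use continuous compactly supported test functions. For strong convergence, approximate $\phi$ by continuous functions.

2. On $\{\dd>\delta\}$ we have $Du=b\cdot z+\delta Q$, where $Q=\int_0^1(1-r)\nabla^2u(x+r\delta z)z\cdot z\de r$. This gives the first bound. Odd moments of $\mu$ vanish, so on this set
\[
h_\delta=\delta\int(b\cdot z)\big(Q-\tfrac12\nabla^2u(x)z\cdot z\big)\de\mu+\frac{\delta^2}2\int Q^2\de\mu .
\]
This is $o(\delta)$ in $L^1$, because translations of $\one_\O\nabla^2u$ are continuous in $L^2$. On $\Sigma_\delta$ we use $Du=\int_0^1\nabla u(x+r\delta z)\cdot z\de r$ and the first bound in~\eqref{eq:strip}.

3. By~\eqref{eq:strip}, $\nabla u\to s\nu\one_{t>0}$ strongly in the layer. Point 1 and the last formula for $Du$ give the convergence for each $z$, with norms bounded by $C_T|z|$. Dominated convergence in $z$ completes the proof.
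\end{proof}

\section{Reflected mollification and a first order error estimate}\label{sec:rate}

To use~\eqref{eq:L} we need a smooth design whose cost is close to that of $\kappa$. Mollification at scale $\eps$ costs only $O(\eps^2)$, provided that $\kappa$ is first reflected across $\dO$.

Let $S(x)=x-2\dd(x)\nu(x)$ and $J=|\det\nabla S|$. The map $S$ is a $C^1$ involution of $\Sigma_{r_0}$, and $\nabla S=I-2\nu\otimes\nu+O(|\dd|)$. Put $\bar u=u$ in $\O$, and on $\O_{r_0}\setminus\O$ define
\[
\kappa=\kappa\circ S,\qquad\bar u=-u\circ S,\qquad b=-(I-2\nu\otimes\nu)\,b\circ S,\qquad q=-J(\nabla S)^{-1}q\circ S .
\]
Then $\bar u$ and $b$ belong to $H^1(\O_{r_0})$, because $u=0$ and $b=s\nu$ on $\dO$. Also $|b|\circ S=|b|$. The fields $\nabla\bar u-b$ and $q+\kappa b$ vanish in $\O$ and are $O(|\dd||b|)$ outside. By~\eqref{eq:strip},
\begin{equation}\label{eq:defect}
\|\nabla\bar u-b\|_{L^2(\O_r)}+\|q+\kappa b\|_{L^2(\O_r)}\le Cr^{3/2}.
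\end{equation}
For $\phi\in C^1_c(\O_{r_0})$, extend $\phi\circ S$ by zero to $\{\dd\ge r_0\}$. A change of variables gives
\[
\int q\cdot\nabla\phi=\int_\O q\cdot\nabla(\phi-\phi\circ S)=-\ell(\phi-\phi\circ S).
\]
Hence $\Div q\in L^2(\O_{r_0})$.

Let $\rho_\eps$ be a standard radial mollifier supported in $B(0,\eps)$. A subscript $\eps$ denotes convolution with $\rho_\eps$. For $\sigma\in\R$ define
\[
k(\sigma)=\min\big\{\beta,\max\{\alpha,|\sigma|/\sqrt{2\lambda}\}\big\}\ \text{ if }\lambda>0,\qquad k(\sigma)=\beta\ \text{ if }\lambda=0 .
\]
The numbers $k=k(\sigma)$ and $s=\sigma/k$ satisfy
\begin{equation}\label{eq:compat}
(a-k)(\tfrac12s^2-\lambda)\le0,\qquad\forall a\in[\alpha,\beta].
\end{equation}
Conversely, if $k\in[\alpha,\beta]$ and $s$ satisfy~\eqref{eq:compat} and $(s,\lambda)\ne(0,0)$, then $k=k(ks)$. Let $\Gamma_0=\{y\in\dO:(s(y),\lambda)=(0,0)\}$.

\begin{proposition}\label{prop:moll}
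For small $\eps$ the following hold.
\begin{enumerate}
\item $\big|\int_\O(\kappa_\eps-\kappa)\big|\le C\eps^2$ and $\int_\O(\kappa_\eps-\kappa)F\ge-C\eps^2$.
\item If $\delta\le\eps$ and $w\in\mathbb U_{\delta,0}$, then $\big|\ell(w)-\iint\kappa_\eps\,(b\cdot z)\,Dw\big|\le C\eps\|Dw\|$.
\item $\sigma=k(\sigma)s$ a.e.\ on $\dO$. For a.e.\ $y\in\dO\setminus\Gamma_0$ we have $\kappa_\eps(y+\eps\xi)\to k(\sigma(y))$ as $\eps\searrow0$, locally uniformly in $\xi\in\R^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $x,x'\in\Sigma_{2\eps}$ are at distance $O(\eps)$, then $|Sx-Sx'|=(1+O(\eps))|x-x'|$ and $J=1+O(\eps)$. So for $x,x'\in\Sigma_{2\eps}$,
\begin{equation}\label{eq:kernel}
|\rho_\eps(x-x')-J(x)J(x')\rho_\eps(Sx-Sx')|\le C\eps^{1-n}\one_{|x-x'|<2\eps}.
\end{equation}
Let $\phi\in L^1(\O_{r_0})$ satisfy $\phi\circ S=\phi$ on $\Sigma_{r_0}$. In $\int_\O(\kappa_\eps\phi-\kappa\phi_\eps)$ the pairs of points in $\O\times\O$ cancel. Reflecting both variables in one of the two remaining integrals, we get
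\[
\int_\O(\kappa_\eps\phi-\kappa\phi_\eps)=\int_{\O\cap\Sigma_\eps}\int_{\Sigma_\eps\setminus\O}\big[\rho_\eps(x-x')-J(x)J(x')\rho_\eps(Sx-Sx')\big]\kappa(x')\phi(x)\de x'\de x .
\]
The modulus of this expression is at most $C\eps\int_{\O\cap\Sigma_\eps}|\phi|$. The choice $\phi=1$ proves the first bound.

Now take $\phi=\frac12|b|^2$. By Jensen's inequality and convexity, $\phi_\eps-\phi\ge b\cdot(b_\eps-b)$. Within $\O$, the field $b_\eps-\nabla\bar u_\eps$ is supported in $\Sigma_\eps$, and its $L^2$ norm is $O(\eps^{3/2})$ by~\eqref{eq:defect}. Using~\eqref{eq:strip} and~\eqref{eq:green},
\[
\frac12\int_\O(\kappa_\eps-\kappa)|b|^2\ge\int_\O\kappa b\cdot\nabla(\bar u_\eps-u)-C\eps^2
=\ell(\bar u_\eps-u)-\int_\dO\sigma\bar u_\eps\de y-C\eps^2 .
\]
Since $\rho_\eps$ is even, for $x\in\O$ we have
\[
\bar u_\eps(x)-u(x)=\int\rho_\eps(h)\int_0^1[\nabla\bar u(x+rh)-b(x)]\cdot h\de r\de h .
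\]
This is $O(\eps^2)$ in $L^2(\O)$, by~\eqref{eq:defect} and $b\in H^1$. For $y\in\dO$, the oddness of $\bar u$ and~\eqref{eq:kernel} give $|\bar u_\eps(y)|\le C\eps^{1-n}\int_{B(y,2\eps)}|u|$. Therefore
\[
\|\bar u_\eps\|^2_{L^2(\dO)}\le C\eps\|u\|^2_{L^2(\Sigma_{2\eps})}\le C\eps^4 .
\]
Together with the first bound, this proves the second.

2. By Proposition~\ref{prop:D},
\[
-\iint(q_\eps\cdot z)\,Dw=\int(\Div q)\,(\rho_\eps*G_\delta*w)=\ell(w)+O(\eps)\|Dw\| .
\]
Moreover $q_\eps+\kappa_\eps b=(q+\kappa b)_\eps+\int\rho_\eps(h)\kappa(\cdot-h)[b-b(\cdot-h)]\de h$ is $O(\eps)$ in $L^2(\O_\delta)$, and $Dw=0$ for $x\notin\O_\delta$.

3. Almost every $y\in\dO$ is a Lebesgue point of $s$ and $\sigma$ and satisfies $r^{1-n}\int_{\O\cap B(y,r)}(|f|+|\nabla b|)\to0$, see~\cite[Section~2.4.3]{EG}. Fix such a point $y\notin\Gamma_0$, and let $H_y=\{\xi:\xi\cdot\nu(y)>0\}$. Integration along normals shows that $b(y+r\,\cdot)\one_{\O}(y+r\,\cdot)\to s(y)\nu(y)\one_{H_y}$ in $L^1_{\rm loc}(\R^n)$.

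Let $\kappa_0$ be a weak$^*$ limit point of $\kappa(y+r\,\cdot)$ as $r\searrow0$. Insert $\phi((x-y)/r)$ in~\eqref{eq:green}, divide by $r^{n-1}$, and pass to the limit. We obtain
\[
\int_{H_y}[s(y)\kappa_0-\sigma(y)]\,\nu(y)\cdot\nabla\phi=0,\qquad\forall\phi\in C_c^\infty(\R^n).
\]
Every function in $C_c^\infty(H_y)$ is the restriction of some $\nu(y)\cdot\nabla\phi$. Hence $s(y)\kappa_0=\sigma(y)$ in $H_y$. By~\eqref{eq:opt}, $\kappa_0=\beta$ in $H_y$ if $\frac12s(y)^2>\lambda$, and $\kappa_0=\alpha$ in $H_y$ if $\frac12s(y)^2<\lambda$. In all cases $\kappa_0$ is a constant on $H_y$ that satisfies~\eqref{eq:compat}, so it equals $k(\sigma(y))$.

The rescaled maps $S$ converge in $C^1_{\rm loc}$ to the reflection across $\partial H_y$, so $\kappa_0=k(\sigma(y))$ on all of $\R^n$. The limit point is thus unique, and the convergence of $\kappa_\eps$ follows. Finally, on $\Gamma_0$ we have $\sigma=s=0$.
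\end{proof}

\begin{proposition}\label{prop:rate}
For arbitrary kernels,
\begin{equation}\label{eq:rate}
|p^*_\delta-p^*|+\|D(u_\delta-u)\|^2+\iint P[\kappa_\delta]\,|Du|^2+\int_\O|\kappa_\delta-\kappa||F|\le C\delta .
\end{equation}
For self-similar kernels we have in addition $\lambda_\delta\to\lambda$, and $M[\kappa_\delta]Du\wto\kappa\nabla u\cdot z$ weakly in $L^2(\mathrm dx\de\mu)$.
\end{proposition}
\begin{proof}
Take $\eps=\delta^{1/2}$, so that $|\kappa_\eps(x+\delta z)-\kappa_\eps(x)|\le C\delta^{1/2}$. By Proposition~\ref{prop:layer}, point 2, and~\eqref{eq:strip},
\[
\iint P[\kappa_\eps]|Du|^2+\|M[\kappa_\eps]Du-\kappa_\eps b\cdot z\|^2_{\O_\delta}\le C\delta .
\]
Proposition~\ref{prop:moll} and~\eqref{eq:Lambda} now give, for all $w\in\mathbb U_{\delta,0}$,
\[
\Lambda_\delta(\kappa_\eps,w)\ge-C\delta-C\delta^{1/2}\|Dw\|+\frac\alpha2\|Dw\|^2\ge-C\delta .
\]
So $p^*_\delta-p^*\ge-C\delta$ by~\eqref{eq:L}. On the other hand, \eqref{eq:U} with $w=0$, \eqref{eq:Lambda} and~\eqref{eq:opt} yield
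\[
p^*_\delta-p^*+\frac\alpha2\|D(u_\delta-u)\|^2+\frac12\iint P[\kappa_\delta]|Du|^2+\int_\O|\kappa_\delta-\kappa||F|\le\beta\|h_\delta\|_{L^1}\le C\delta .
\]
This proves~\eqref{eq:rate}.

Now let $\mu$ be fixed. Both $Du$ and $Du_\delta$ converge strongly to $\nabla u\cdot z$, and $u_\delta\to u$ in $L^2$. Let $\lambda'$ be a limit point of $\lambda_\delta$. Passing to the limit in~\eqref{eq:mult} for a fixed design $a$ gives $\int_\O(a-\kappa)(\frac12|b|^2-\lambda')\le0$. As $a$ is arbitrary, $\lambda'=\lambda$ by Proposition~\ref{prop:loc}.

Finally, suppose that $\kappa_\delta$ converges weakly$^*$ to $a$ along a subsequence. Then so does $A[\kappa_\delta]$, while $\|P[\kappa_\delta]Du\|\to0$ by~\eqref{eq:rate}. Hence $M[\kappa_\delta]Du$ and $M[\kappa_\delta]Du_\delta$ converge weakly to $a\nabla u\cdot z$. Testing the nonlocal state equation with functions in $C_c^\infty(\O)$ gives $-\Div(ab)=f$. By Proposition~\ref{prop:transport}, $ab=\kappa b$ in $\O$.
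\end{proof}

\section{Boundary resistance and the associated design problem on a half-line}\label{sec:cell}

From here until the statement of the main theorem the kernels are self-similar, and constants may depend on $\mu$. In this section $\iint$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the space $\mathbb H=L^2((-1,\infty)\times(-1,1);\mathrm dt\de m)$, and $\sigma$ is a real number.

Let $\W$ be the space of functions $W$ on $\R$ with $W=0$ on $(-\infty,0]$ and $W'\in C_c^\infty(0,\infty)$. Let $\K$ be the set of designs on $\R$, and $\K_k$ the subset of those equal to $k$ for all large $t$. Write $M[K](t,\tau)=M(K(t),K(t+\tau))$, and similarly $A[K]$ and $P[K]$.

The \emph{boundary resistance} of $K\in\K_k$ is
\[
\mathsf r(K)=\sup_{W\in\W}\Big\{2W(\infty)-\int_{-1}^\infty\Big[\int M[K]\,\big|\Delta(k^{-1}t_++W)\big|^2\de m-k^{-1}\one_{t>0}\Big]\de t\Big\}.
\]
The bracket vanishes for large $t$. This quantity is the resistance of the nonlocal half-space in excess of that of a local half-space with conductivity $k$. We define
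\begin{equation}\label{eq:Phi}
\Phi(\sigma)=\inf_{K\in\K_{k(\sigma)}}\Big\{\frac{\sigma^2}2\,\mathsf r(K)+\lambda\int_0^\infty\big(K-k(\sigma)\big)\de t\Big\}.
\end{equation}
The function $\Phi$ depends only on $\alpha$, $\beta$, $M$, $\mu$ and $\lambda$.

Let $k=k(\sigma)$, $s=\sigma/k$ and $g_K=s(M[K]\Delta t_+-k\tau)$. The analogue of~\eqref{eq:Lambda} is
\begin{equation}\label{eq:cell}
\begin{aligned}
\cL_\sigma(K,W)={}&\int_0^\infty(K-k)\big(\tfrac12s^2-\lambda\big)\de t+s^2\int Kh_0\de t-\frac{s^2}2\iint P[K]\,|\Delta t_+|^2\\
&+\langle g_K,\Delta W\rangle+\frac12\iint M[K]\,|\Delta W|^2 .
\end{aligned}
\end{equation}
The first and third terms are nonpositive, by~\eqref{eq:compat} and $P\ge0$. So $\cL_\sigma$ is well defined on $\K\times\W$, with values in $[-\infty,\infty)$. Note that $\langle\tau,\Delta W\rangle=W(\infty)$.

If $K\in\K_k$, then $g_K\in\mathbb H$. Replacing $W$ by $\sigma W$ and symmetrizing as in~\eqref{eq:Lambda}, we find
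\begin{equation}\label{eq:cellvalue}
\inf_{W\in\W}\cL_\sigma(K,W)=-\frac{\sigma^2}2\,\mathsf r(K)-\lambda\int_0^\infty(K-k)\de t,\qquad K\in\K_k .
\end{equation}
For $\sigma=0$ this identity is immediate.

\begin{proposition}\label{prop:cell}
\begin{enumerate}
\item $\inf_{W\in\W}\cL_\sigma(K,W)\le-\Phi(\sigma)$ for every $K\in\K$.
\item If $W\in L^2_{\rm loc}(\R)$ vanishes for $t<0$ and $\Delta W\in\mathbb H$, then $\Delta W$ lies in the closure of $\Delta\W$.
\item There are designs $K^j_\sigma(t)$, $j\ge1$, jointly Borel in $(\sigma,t)$ and equal to $k(\sigma)$ for $t\ge L_j$, such that the functions $\Phi^j(\sigma)=-\inf_W\cL_\sigma(K^j_\sigma,W)$ are continuous and
\[
-C\sigma^2\le\Phi(\sigma)=\inf_j\Phi^j(\sigma)\le\Phi^1(\sigma)\le C\sigma^2 .
\]
\item Let $m_3=\int|\tau|^3\de m$. If $|\sigma|\ge2\beta\sqrt\lambda$, then $\Phi(\sigma)\ge m_3\sigma^2/(12\beta)$. If $\beta<2\alpha$, then $\Phi(\sigma)\ge m_3(2\alpha-\beta)\sigma^2/(12\beta^2)$ for all $\sigma$.
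\end{enumerate}
\end{proposition}
\begin{proof}
1. For $\sigma=0$ we have $\cL_0(K,0)\le0=\Phi(0)$. So assume that $s\ne0$ and that the infimum is finite. Then $\iint P[K]|\Delta t_+|^2<\infty$, and $\langle g_K,\cdot\rangle$ is a bounded functional on $\Delta\W$. Apply the Riesz theorem in the closure of $\Delta\W$, with weight $M[K]$. It gives $\hat g\in\mathbb H$ such that $\langle g_K-\hat g,\Delta W\rangle=0$ for all $W\in\W$, and
\[
\inf_W\cL_\sigma(K,W)=\cL_\sigma(K,0)-\frac12\iint\frac{\hat g^2}{M[K]} .
\]
For $R>2$ let $\chi_R:\R\to[0,1]$ be smooth, equal to $1$ for $t\le R$ and to $0$ for $t\ge2R$, with $|\chi_R'|\le2/R$. Put $K_R=k+\chi_R(K-k)\in\K_k$. Our assumption on $M$ gives $P[K_R]\le CP[K]+CR^{-2}$. Consequently, as $R\to\infty$,
\[
\cL_\sigma(K_R,0)\ge\cL_\sigma(K,0)-o(1),\qquad\|g_{K_R}-\chi_Rg_K\|\to0 .
\]
For the second statement, note that the difference vanishes unless $R-1<t<2R+1$. There it is bounded by $C|\tau|(R^{-1}+P[K])$.

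Given $W\in\W$, define $\tilde W\in\W$ by $\tilde W'=\chi_RW'$. Integration by parts gives
\[
\Delta\tilde W-\chi_R\Delta W=\Delta\chi_R\,\Delta W-\int_0^\tau\chi_R'(t+\tau')\,\Delta W(t,\tau')\de\tau' .
\]
By~\eqref{eq:symbol} and Plancherel's theorem, $\|\Delta W(\cdot,\tau')\|_{L^2(\R)}\le C\|\Delta W\|$ for $|\tau'|\le1$. Hence the function above has norm at most $CR^{-1}\|\Delta W\|$. It is supported in $R-1\le t\le2R+1$, where $g_K-\hat g$ has norm $O(R^{1/2})$. Since $\langle g_K-\hat g,\Delta\tilde W\rangle=0$, we get
\[
|\langle\chi_R(g_K-\hat g),\Delta W\rangle|\le CR^{-1/2}\|\Delta W\| .
\]
Thus $\langle g_{K_R},\Delta W\rangle\ge\langle\chi_R\hat g,\Delta W\rangle-o(1)\|\Delta W\|$, uniformly in $W$. By~\eqref{eq:cellvalue},
\[
-\Phi(\sigma)\ge\inf_W\cL_\sigma(K_R,W)\ge\cL_\sigma(K,0)-\frac12\iint\frac{\chi_R^2\hat g^2}{M[K_R]}-o(1).
\]
Dominated convergence proves the claim.

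2. The set of $\tau\in\R$ with $\Delta W(\cdot,\tau)\in L^2(\R)$ is a subgroup of positive measure, and $\|\Delta W(\cdot,\tau)\|_{L^2}$ is measurable, even and subadditive in $\tau$. By Steinhaus' theorem this norm is finite and locally bounded on $\R$. So for a one-dimensional mollifier $\rho$ we have $(\rho*W)'=\int\rho'(\tau)\Delta W(\cdot,-\tau)\de\tau\in L^2(\R)$.

Small translations to the right and mollifications of $W$ change $\Delta W$ little in $\mathbb H$. We may therefore assume $W'\in L^2(\R)$. It remains to approximate $W'$ by functions in $C_c^\infty(0,\infty)$ and to use $\|\Delta W\|\le\|W'\|_{L^2}$.

3. Take $K^1_\sigma\equiv k(\sigma)$, for which $|\Phi^1|\le C\sigma^2$. The lower bound on $\Phi$ follows from
\begin{equation}\label{eq:W0}
\cL_\sigma(K,0)\le s^2\int Kh_0\de t .
\end{equation}
For each integer $L\ge1$, choose a countable set of designs that is dense in $L^1(-2,L)$ among all designs, and redefine each of them as $k(\sigma)$ for $t\ge L$. These are the remaining $K^j_\sigma$.

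Suppose that $\sigma_i\to\sigma$ and $K_i\to K$ a.e.\ in $(-2,\infty)$, with $K_i=k(\sigma_i)$ on $[L,\infty)$. Then $\cL_{\sigma_i}(K_i,0)\to\cL_\sigma(K,0)$, $g_{K_i}\to g_K$ in $\mathbb H$, and $M[K_i]\to M[K]$ boundedly a.e. The infima over $W$ therefore converge. Indeed, a fixed $W$ gives the upper limit, and weak compactness of the minimizers in the closure of $\Delta\W$ gives the lower limit. This proves both the continuity of $\Phi^j$ and the formula $\Phi=\inf_j\Phi^j$.

4. A direct computation gives $h_0\ge0$ for $t<0$, $-\frac14\le h_0\le0$ for $t>0$, and
\[
\int_{-1}^0h_0\de t=\frac{m_3}{12},\qquad\int_0^1h_0\de t=-\frac{m_3}6 .
\]
The second bound now follows from~\eqref{eq:W0}. If $|\sigma|\ge2\beta\sqrt\lambda$, then $k=\beta$ and $s^2(\frac12+h_0)-\lambda\ge0$ for $t>0$. The sum of the first two terms in~\eqref{eq:cell} is then largest for $K\equiv\beta$. So $\cL_\sigma(K,0)\le-\beta s^2m_3/12$, which is the first bound.
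\end{proof}

In particular $\Phi$ is a Borel function, and for the boundary flux $\sigma(y)$ of Proposition~\ref{prop:loc} the number
\[
d^{(1)}=\int_\dO\Phi(\sigma(y))\de y
\]
is well defined and finite.

\section{Boundary layer designs and an upper estimate for the nonlocal problem}\label{sec:up}

We now insert nearly optimal half-line designs into $\kappa_\eps$ along the boundary.

\begin{proposition}\label{prop:upper}
$\limsup_{\delta\searrow0}\delta^{-1}(d^*_\delta-d^*)\le d^{(1)}$.
\end{proposition}
\begin{proof}
Fix $N\ge1$ and $\theta\in(0,1)$, and let $\eps=\theta\delta^{1/2}$. Let $j(y)$ be the first index that minimizes $\Phi^j(\sigma(y))$ over $j\le N$. Put $K(y,t)=K^{j(y)}_{\sigma(y)}(t)$, $L=\max(1,L_1,\dots,L_N)$ and $T=L+1$. Define
\[
a_\delta(x)=K(\pi(x),\dd(x)/\delta)\ \text{ if }\dd(x)<L\delta,\qquad a_\delta(x)=\kappa_\eps(x)\ \text{ if }\dd(x)\ge L\delta ,
\]
the values far outside $\O$ being irrelevant. Let $w_\delta=u_\delta-u$, so that $\|Dw_\delta\|\le C\delta^{1/2}$.

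We have $\int_\O(a_\delta-\kappa)=O(\delta)$ and $\lambda_\delta\to\lambda$. Hence~\eqref{eq:L}, \eqref{eq:Lambda} and Proposition~\ref{prop:moll} give
\begin{equation}\label{eq:lowersplit}
\begin{aligned}
p^*_\delta-p^*\ge{}&\int_{\{0<\dd<L\delta\}}(a_\delta-\kappa_\eps)F+\int a_\delta h_\delta-\frac12\iint P[a_\delta]|Du|^2\\
&+\iint_{\O_\delta}g_\delta\,Dw_\delta+\frac12\iint M[a_\delta]|Dw_\delta|^2-C\theta\delta-o(\delta),
\end{aligned}
\end{equation}
where $g_\delta=M[a_\delta]Du-\kappa_\eps b\cdot z$, and $C$ is independent of $\theta$ and $N$.

\emph{The region $\{\dd>T\delta\}$.} Here $a_\delta=\kappa_\eps$ at both ends of every bond, and
\[
|\kappa_\eps(x+\delta z)-\kappa_\eps(x)|\le\frac{C\delta}\eps\,e_\eps(x),\qquad e_\eps(x)=\eps^{-n}\int_{B(x,2\eps)}|\kappa-\kappa(x)| .
\]
The functions $e_\eps$ are bounded and tend to zero a.e., and $\delta^2/\eps^2=\delta/\theta^2$. By Proposition~\ref{prop:layer}, point 2, the integrals of $|h_\delta|$, $P[a_\delta]|Du|^2$ and $g_\delta^2$ over this region are $o(\delta)$. So its contribution to~\eqref{eq:lowersplit} is at least $-o(\delta)$, even without the quadratic term.

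\emph{The layer.} By Proposition~\ref{prop:D}, point 3, $w_\delta/\delta$ is bounded in the layer. Choose a subsequence that realizes the lower limit of $\delta^{-1}(p^*_\delta-p^*)$, and along which $w_\delta/\delta$ converges weakly in the layer to some $W(y,t)$. Then $W=0$ for $t<0$.

The functions $Dw_\delta$ are bounded in the layer as well. Proposition~\ref{prop:layer}, point 1, with test functions that vanish near $z=0$, identifies their weak limit as $\Delta W$. By lower semicontinuity, $\int_\dO\|\Delta W(y,\cdot)\|_{\mathbb H}^2\de y<\infty$.

Consider first $y\notin\Gamma_0$, and write $k=k(\sigma(y))$. Since $\delta/\eps\to0$, Proposition~\ref{prop:moll}, point 3, shows that $\kappa_\eps(y+\delta t\nu+\delta z)\to k$ for all $t$ and $z$. Together with Proposition~\ref{prop:layer}, this gives the following convergences in the layer over $\dO\setminus\Gamma_0$:
\begin{itemize}
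\item $a_\delta\to K$ and $M[a_\delta]\to M[K]$, boundedly and in measure for each $z$;
\item $g_\delta\to g_K$ strongly in $L^2$;
\item $h_\delta\to s^2h_0$ in $L^1$, and $F\to\frac12s^2-\lambda$ in $L^1$ for $t>0$.
\end{itemize}
Over $\Gamma_0$ the limits of $F$, $h_\delta$, $Du$ and $g_\delta$ are zero, the quadratic term is nonnegative, and $\Phi^j(\sigma(y))=0$.

Divide~\eqref{eq:lowersplit} by $\delta$. The first four terms converge. In the quadratic term we use weak lower semicontinuity on $\{t<T'\}$ and then let $T'\to\infty$. This yields
\[
\liminf_{\delta\searrow0}\frac{p^*_\delta-p^*}\delta\ge\int_{\dO\setminus\Gamma_0}\cL_{\sigma(y)}\big(K(y,\cdot),W(y,\cdot)\big)\de y-C\theta .
\]
Here $\cL$ is still given by~\eqref{eq:cell}, which makes sense because $g_K\in\mathbb H$. By Proposition~\ref{prop:cell}, point 2, the right-hand side is at least $-\int_\dO\min_{j\le N}\Phi^j(\sigma)\de y-C\theta$. Let $\theta\searrow0$ and $N\to\infty$, using Proposition~\ref{prop:cell}, point 3.
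\end{proof}

\section{Boundary layer temperatures and a lower estimate for the nonlocal problem}\label{sec:low}

In the opposite inequality we keep track of the interior error. For $\O'\Subset\O$ put
\[
\mathcal E_\delta(\O')=\iint_{\O'}\Big(\frac12P[\kappa_\delta]\,|Du|^2+\frac\alpha4|D(u_\delta-u)|^2\Big).
\]

\begin{proposition}\label{prop:lower}
$\liminf_{\delta\searrow0}\delta^{-1}\big(d^*_\delta-d^*-\mathcal E_\delta(\O')\big)\ge d^{(1)}$ for every $\O'\Subset\O$.
\end{proposition}
\begin{proof}
Let $X$ be the upper limit of $\delta^{-1}(p^*_\delta-p^*+\mathcal E_\delta(\O'))$. We must show that $X\le-d^{(1)}$. Choose a subsequence that realizes $X$, and along which $\kappa_\delta$ converges weakly in the layer to some $K$. Then $K(y,\cdot)\in\K$ for a.e.\ $y$.

Let $W(y,t)=\sum_{j\le N}\phi_j(y)W_j(t)$ with $\phi_j\in C^1(\dO)$ and $W_j\in\W$. Take $T>1$ so large that all $W_j$ are constant on $[T-1,\infty)$. Take $\chi\in C_c^\infty(-r_0,r_0)$ equal to one near zero, and put
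\[
w=\delta\,\chi(\dd)\,W(\pi,\dd/\delta)\in C^1_c(\O),\qquad c=\chi(\dd)\,W(\pi,\infty)\in C^1_c(\R^n).
\]
Then $Dw\to\Delta W$ strongly in the layer, and $Dw=\delta Dc$ on $\{\dd>T\delta\}$. In particular $\|Dw\|_{\O'}=O(\delta)$, and~\eqref{eq:U} gives
\begin{equation}\label{eq:uppersplit}
p^*_\delta-p^*+\mathcal E_\delta(\O')\le\Lambda_\delta(\kappa_\delta,w)+\frac12\iint_{\O'}P[\kappa_\delta]|Du|^2+O(\delta^2).
\end{equation}
We expand $\Lambda_\delta$ by~\eqref{eq:Lambda}.

\emph{The region $\{\dd>T\delta\}$.} The terms with $F$ and $P$ are nonpositive, even after the addition made in~\eqref{eq:uppersplit}, and we discard them. The term with $h_\delta$ is $o(\delta)$, and the quadratic term is $O(\delta^2)$. By the weak convergence in Proposition~\ref{prop:rate} and by~\eqref{eq:green},
\[
\frac1\delta\Big[\iint_{\{\dd>T\delta\}}M[\kappa_\delta]\,Du\,Dw-\ell(w)\Big]\to\int_\O\kappa b\cdot\nabla c-\ell(c)=-\int_\dO\sigma\,W(y,\infty)\de y .
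\]

\emph{The layer.} By~\eqref{eq:opt} we have $\kappa F=\max(\alpha F,\beta F)$. For $t>0$ this converges in $L^1$ in the layer to $k(\sigma)(\frac12s^2-\lambda)$, by~\eqref{eq:compat} and $\sigma=k(\sigma)s$. So after division by $\delta$, the terms with $F$ and $h_\delta$ converge to the integrals over $\dO$ of the first two terms in~\eqref{eq:cell}, cut off at $t=T$.

The remaining integrand is
\[
\tfrac12M[\kappa_\delta]\,|Du+Dw|^2-\tfrac12A[\kappa_\delta]\,|Du|^2 .
\]
Both squares converge in $L^1$ in the layer. The pair $(\kappa_\delta(x),\kappa_\delta(x+\delta z))$ converges weakly$^*$ to $(K(y,t),K(y,t+\tau))$ by Proposition~\ref{prop:layer}. Since $A$ is linear and $M$ is concave and continuous, the integral is upper semicontinuous under this convergence.

We add the contributions and use $\sigma W(y,\infty)=\langle ks\tau,\Delta W(y,\cdot)\rangle$. Then we let $T\to\infty$, by monotone convergence in the two nonpositive terms of~\eqref{eq:cell}. The result is
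\[
X\le\int_\dO\cL_{\sigma(y)}\big(K(y,\cdot),W(y,\cdot)\big)\de y .
\]
If the right-hand side is $-\infty$, we are done. Otherwise it is continuous in $\phi_j\in L^2(\dO)$. So the $\phi_j$ may be taken to be the indicator functions of a measurable partition, and therefore
\[
X\le\int_\dO\min_{j\le N}\cL_{\sigma(y)}\big(K(y,\cdot),W_j\big)\de y .
\]
Choose $W_1=0,W_2,\ldots\in\W$ such that, for each integer $L$, the derivatives $W_j'$ supported in $(0,L)$ are dense in $L^2(0,L)$. As $N\to\infty$ the integrand decreases to $\inf_{W\in\W}\cL_{\sigma(y)}(K(y,\cdot),W)$, and it is bounded above by $C\sigma^2$. Monotone convergence and Proposition~\ref{prop:cell}, point 1, give $X\le-d^{(1)}$.
\end{proof}

\section{Strong convergence of optimizers and the two-term expansion}\label{sec:strong}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together imply that $\mathcal E_\delta(\O')=o(\delta)$. The gain over $O(\delta)$ lets us apply Proposition~\ref{prop:transport} at the scale $\delta^{1/2}$.

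\begin{proposition}\label{prop:strong}
If $M$ satisfies~\eqref{eq:M}, then $\kappa_\delta\to\kappa$ in $L^1(E)$ and $R_\delta\ddot q_\delta\to q$ in $L^2(\O;\R^n)$.
\end{proposition}
\begin{proof}
By $\mathcal E_\delta(\O')=o(\delta)$, \eqref{eq:M} and Proposition~\ref{prop:layer}, point 2, for every $\O'\Subset\O$ we have
\begin{equation}\label{eq:interior}
\iint_{\O'}|\kappa_\delta(x+\delta z)-\kappa_\delta(x)|^2(b\cdot z)^2+\|M[\kappa_\delta]Du_\delta-\kappa_\delta\,b\cdot z\|^2_{\O'}=o(\delta).
\end{equation}
Let $\eps=\delta^{1/2}$, $\eta_\delta=\one_\O(\kappa_\delta-\kappa)$ and $\varrho_\delta=G_\delta*\rho_\eps$. The density $\varrho_\delta$ is supported in $B(0,2\eps)$, and $|\nabla\varrho_\delta|\le C\eps^{-n-1}$. We verify the two hypotheses of Proposition~\ref{prop:transport}.

(a) Let $\phi$ be smooth and supported in a fixed compact subset of $\O$. Proposition~\ref{prop:D} and the two state equations give
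\[
\int\eta_\delta\,b\cdot\nabla(G_\delta*\phi)=\iint\big(\kappa_\delta\,b\cdot z-M[\kappa_\delta]Du_\delta\big)D\phi+\ell(\phi-G_\delta*\phi).
\]
By~\eqref{eq:interior} this is $o(\delta^{1/2})\|\nabla\phi\|_{L^2}$, uniformly in $\phi$. Take $\phi=\rho_\eps*\psi$, for which $\|\nabla\phi\|_{L^2}\le C\delta^{-1/2}\|\psi\|_{L^2}$. It follows that $\Div[\varrho_\delta*(\eta_\delta b)]\to0$ in $L^2_{\rm loc}(\O)$.

(b) Fix $b_0\in\R^n\setminus\{0\}$ and $\zeta\in C_c^\infty(\O)$, and put
\[
g=\zeta\,\big(\tfrac14|b_0|-|b-b_0|\big)_+\in H^1\cap L^\infty,\qquad Z=\{z:z\cdot b_0\ge\tfrac12|z||b_0|\}.
\]
If $g(x)\ne0$ and $z\in Z$, then $b(x)\cdot z\ge\frac14|b_0||z|$. So by~\eqref{eq:interior}, the function $v_\delta=g\kappa_\delta$ satisfies
\[
\int_Z\|v_\delta(\cdot+\delta z)-v_\delta\|_{L^2}^2\,|z|^2\de\mu\le o(\delta)+C\delta^2\|\nabla g\|_{L^2}^2=o(\delta).
\]
The measure $\one_Z|z|^2\mu$ is finite, nonzero and absolutely continuous. Hence the continuous function $\xi\mapsto\int_Z|e^{i\xi\cdot z}-1|^2|z|^2\de\mu$ is positive for $\xi\ne0$, has a positive definite Hessian at zero, and has a positive limit at infinity. It is therefore at least $c\min(1,|\xi|^2)$. Plancherel's theorem gives
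\[
\sup_{|h|\le2\eps}\|v_\delta(\cdot+h)-v_\delta\|_{L^2}^2\le C(\eps/\delta)^2\,o(\delta)=o(1).
\]
Thus $g\,[\kappa_\delta(\cdot+h)-\kappa_\delta]\to0$ in $L^2$, uniformly for $|h|\le2\eps$. Up to a set of arbitrarily small measure, $E$ is covered by finitely many sets of the form $\{|g|>c\}$ with $c>0$. Translations of $\one_\O\kappa$ are continuous in $L^1$, so (b) follows.

We conclude that $\kappa_\delta\to\kappa$ in $L^1(E)$, and so $\kappa_\delta b\to\kappa b$ in $L^2(\O;\R^n)$. By~\eqref{eq:R} and~\eqref{eq:interior}, $R_\delta\ddot q_\delta\to q$ in $L^2(\O';\R^n)$ for every $\O'\Subset\O$. Finally,
\[
\|R_\delta\ddot q_\delta\|_{L^2(\O\setminus\O')}\le\beta\|Du_\delta\|_{\O\setminus\O'}\to\beta\|b\|_{L^2(\O\setminus\O')},
\]
and the limit is arbitrarily small when $\O'$ is large.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\O$ be a bounded connected $C^2$ domain and $f\in L^2(\O)$. Let $M$ be the harmonic, geometric or arithmetic mean, or any other mean admitted in Section~\ref{sec:nl}. For each small $\delta$, let $\kappa_\delta$ be an optimal design for~\eqref{eq:nl}, with temperature $u_\delta$ and flux $\ddot q_\delta$.
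\begin{enumerate}
\item There is $C$, independent of $\delta$ and of the kernel, such that
\[
|d^*_\delta-d^*|+\|\mathcal G_\delta(u_\delta-u)\|_{L^2}^2+\int_\O|\kappa_\delta-\kappa|\,\big|\tfrac12|\nabla u|^2-\lambda\big|\le C\delta .
\]
\item For self-similar kernels,
\[
d^*_\delta=d^*+\delta\int_\dO\Phi(\sigma(y))\de y+o(\delta),
\]
where $\sigma$ is the outward normal trace of the unique optimal local flux $q$, and $\Phi$ is given by~\eqref{eq:Phi}.
\item For self-similar kernels and $M\ne A$, the whole family $R_\delta\ddot q_\delta$ converges strongly to $q$ in $L^2(\O;\R^n)$. For every $p<\infty$ we have $\kappa_\delta\to\kappa$ strongly in $L^p(\{\nabla u\ne0\})$, and in $L^p(\O)$ if $\lambda>0$.
\item The rate for the optimal values in point 1 is sharp. The integral in point 2 is positive whenever $\beta<2\alpha$ and $\int_\O f\ne0$. For arbitrary $\O$, $\alpha$, $\beta$, $\gamma$, $M$ and $\mu$, it is positive for some $f\in L^\infty(\O)$.
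\end{enumerate}
\end{theorem}
\begin{proof}
Point 1 is Proposition~\ref{prop:rate}. Point 2 follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}. Point 3 follows from Proposition~\ref{prop:strong} and the uniform bounds on designs. If $\lambda>0$, the convergence on $\{\nabla u=0\}$ is contained in point 1.

For point 4, \eqref{eq:green} with $\phi=1$ gives $\int_\dO\sigma\de y=\int_\O f$. So the first assertion follows from Proposition~\ref{prop:cell}, point 4. For the second, let $u=\psi(\dd)$ in $\O$, where $\psi$ is smooth, $\psi(0)=0$, $\psi'(0)=1$, and $\psi$ is constant on $[r,\infty)$. Put $f=-\beta\Div\nabla u$. For small $r$ there is a design $\kappa$ with $\int_\O\kappa=\gamma|\O|$ that equals $\beta$ on $\O\cap\Sigma_r$. Then $(\kappa,u)$ is a saddle point of~\eqref{eq:loc}, with $\lambda=0$ and $\sigma\equiv\beta$. Proposition~\ref{prop:cell}, point 4, gives $\Phi(\sigma)\ge m_3\beta/12>0$.
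\end{proof}

The restriction to $\{\nabla u\ne0\}$ in point 3 is natural when $\lambda=0$, because the local problem then need not determine the conductivity where no heat flows. The $C^2$ regularity of $\dO$ was used for the $H^2$ estimate, the reflection and the layer coordinates. We make no claim about the rate on general Lipschitz domains, where the qualitative theorem of~\cite{EB21} still applies.

\end{document}
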